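\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Reg}{\mathrm{Reg}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Remote Contextual Bandits with Remote Rewards:\\ Learning at the Rate Needed to Act}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a remote contextual multi-armed bandit (CMAB) problem in which a decision-maker sees the contexts of $N$ agents, while a controller takes their actions and is the only party that sees the rewards. Earlier work identified the rate needed to convey the actions when the rewards reach the decision-maker for free. We charge every bit, in both directions, and show that as $N$ grows, learning needs no rate beyond that needed to act. We assume a known context distribution and shared randomness, and we count expected message lengths. Consider any finite class $\Pi$ of policies over $K$ arms, each with mutual information at most $R$ between context and action. We give a protocol with regret $\mathcal{O}(N+\sqrt{KT\log|\Pi|})$ after $T$ interactions, which, apart from the additive $N$, is the standard guarantee of a centralized learner. The two directions together carry $NR+\mathcal{O}(\log(NR+2))$ bits per round, plus $\mathcal{O}(K\log^2(KT))$ bits overall. The reason is that a learner who is undecided among several policies can convey their mixture at a reduced rate, and this saving always pays for the rewards needed to decide. On a finite context set $\cS$, a variant competes with all policies of rate at most $R$, has regret $\widetilde{\mathcal{O}}(N+\sqrt{|\cS|KT})$, and sends back only $\mathcal{O}(|\cS|K\log^2T)$ bits. For general classes, the link must be divided adaptively: on a two-armed class with $N=\sqrt T$, any fixed division of the same budget incurs regret $\Omega(T^{2/3}/\log T)$, while our protocol achieves $\mathcal{O}(\sqrt{T\log T})$.
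\end{abstract}

\section{Introduction}
\label{sec:intro}

Many learning systems are spread over a network, so that one device observes a situation and another one responds to it. When the decision rule is known in advance, rate-distortion theory gives the number of bits needed to carry it out remotely \cite{cover,kramer}. A system that must first \textit{learn} its rule has a second reason to communicate, because the observations and their outcomes have to be brought together. It is natural to ask how much the traffic for learning adds to the traffic for acting.

Pase, G\"und\"uz and Zorzi \cite{pase_isit,pase_jsait} introduced a model of learning over a limited link, the remote contextual multi-armed bandit (CMAB). A \textit{decision-maker} sees the contexts of many agents and instructs a \textit{controller}, which takes their actions. They identified the entropy $\Ent(A^*)$ of the optimal arm as the rate that separates linear from sub-linear regret. In their model, however, the rewards reach the decision-maker at no cost, so the data used for learning is outside the budget.

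This cost can be substantial. In the advertising example of \cite{pase_isit}, suppose that clicks are recorded by the party serving the ads. Reporting each outcome takes one bit per visitor, which doubles the traffic when $\Ent(A^*)=1$ and dominates it when $\Ent(A^*)$ is small. The ad server cannot aggregate the clicks by context, since it does not know the contexts. Acting and learning thus appear to compete for the same link.

We show that both fit in the budget needed for acting alone, up to an overhead per agent that vanishes as the number of agents grows. We assume stochastic rewards, a known context distribution, shared randomness and variable-length messages, and we place no limit on computation. For any finite class of policies that can each be conveyed at rate $R$, a total two-way rate of $R$ plus this overhead gives the usual regret of a centralized learner, up to a constant factor and the loss of two rounds (Theorem~\ref{thm:main}). No reward model is needed, and the bound does not depend on the number of contexts.

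The idea is that indecision is cheap to communicate. Where the remaining candidate policies disagree, their mixture is noisy, and a noisy policy takes fewer bits to convey. Disagreement is also the only reason to match individual rewards with their contexts. We prove that the bits saved always suffice to request and receive the rewards needed (Lemma~\ref{lem:query}).

Two further results concern the direction in which the saved bits are spent. With few contexts, they can be spent on the forward link, and the backward traffic becomes polylogarithmic in the horizon (Theorem~\ref{thm:tabular}). For general classes this is impossible, and fixing the two budgets in advance can raise the regret exponent from $1/2$ to $2/3$ (Theorem~\ref{thm:fixed}).

\section{Related Work}
\label{sec:related}

The closest works are \cite{pase_isit,pase_jsait}. They consider unstructured contexts and free rewards, and obtain sub-linear regret at rates strictly above $\Ent(A^*)$ as the number of agents tends to infinity. Their quantitative regret bounds apply when the Thompson sampling (TS) policy is conveyed without distortion. The experiments in \cite{pase_isit} show that TS needs little rate early in training, and this observation is our starting point. Remote sampling of actions is also studied in \cite{kobus}, where both sides see the state and the sender sees the reward.

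Another line of work limits the link that carries the rewards. A few bits per interaction suffice for multi-armed and linear bandits \cite{hanna_bits,mitra}, and also for linear CMABs whose contexts are seen only by the agents and have a known distribution \cite{hanna_context}. For linear bandits, one bit per batch is enough in broad regimes \cite{lau}. In these papers the forward link is free. Both directions are charged in \cite{salgia}, but there are no fresh contexts to describe. Hence, in none of these settings do context-dependent actions compete with rewards for bits. Inference from samples whose two halves are held by different parties is studied in \cite{ahlswede_csiszar,hadar}, where accuracy is paid for in bits even with interaction. Our lower bound follows the strong data processing approach of \cite{hadar}, and hides the signal in one of many coordinates as in \cite{shamir}.

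Without communication constraints, regret of order $\sqrt{KT\log|\Pi|}$ is classical \cite{auer}. Our protocol uses the policy elimination template of \cite{dudik} and the channel simulation theorem of \cite{harsha}. Its estimator has the control variate form familiar from doubly robust evaluation \cite{doubly}. Requesting labels where hypotheses disagree is a standard idea in active learning \cite{iwal}, and bounding variances by mutual information on average over candidates is in the spirit of \cite{russo}. The new element is the inequality that ties the cost of the requests to the rate saved by mixing policies.

\section{Problem Formulation}
\label{sec:problem}

\subsection{The CMAB Problem}

There are $N$ agents and $H$ rounds, for a total of $T=NH\geq2$ interactions. In round $h$, agent $n$ receives a context $S_h^n$ from a finite set $\cS$. Contexts are independent, with a known distribution $P$ of full support. The agent takes one of $K\geq2$ actions, $A_h^n$, and obtains a reward $r_h^n\in[0,1]$. The reward is drawn independently from an unknown distribution that depends only on the context-action pair $(s,a)$ and has mean $\mu(s,a)$. We call this family of reward distributions the \textit{instance}.

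A policy is a conditional distribution $\pi(a|s)$. Its \textit{value} and its \textit{rate} are
\begin{equation*}
V(\pi)=\sum_{s,a}P(s)\pi(a|s)\mu(s,a),\qquad I(\pi)=I(S;A),
\end{equation*}
where $(S,A)\sim P(s)\pi(a|s)$. Let $V_R=\max\{V(\pi):I(\pi)\leq R\}$. A deterministic policy $\pi^*$ that picks a best arm in each context has rate $\Ent(A^*)$, the entropy of its action. Rates are in bits, $\log$ is in base $2$, and $C$ and $c_0$ denote absolute constants, with $C$ allowed to change between occurrences.

\subsection{Remote CMAB with Remote Rewards}

Only the decision-maker sees the contexts, and only the controller sees the rewards. They share a source of randomness $\Omega$, independent of the environment, which also supplies any private coins. In each round, the decision-maker observes the $N$ contexts and sends a \textit{forward} message. The controller then chooses the $N$ actions, observes the rewards, and sends a \textit{backward} message. Each party may use all of its past observations. Every message belongs to a binary prefix-free code determined by $\Omega$ and the earlier messages, and this code may consist of the empty string alone.

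Let $F$ and $U$ be the expected total numbers of forward and backward bits. Both may depend on the instance. The regret against a class of policies $\Pi$ is
\begin{equation}
\Reg(\Pi)=T\max_{\pi\in\Pi}V(\pi)-\E\sum_{h,n}r_h^n .
\end{equation}
Our upper bounds hold on every instance, and therefore also on average under any prior. Besides moving the rewards to the controller, this model differs from that of \cite{pase_isit} in allowing shared randomness, memory at the controller, and messages of variable length.

\section{Solution}
\label{sec:solution}

We begin with the rate needed to act. We then compute the rate saved by mixing policies and show how to spend it on rewards, which leads to the main theorem. The last two subsections determine when the backward link can be almost dispensed with, and when it cannot.

\subsection{The Rate Needed to Act}

The following is the usual rate-distortion converse \cite{cover}. It holds even if both parties know the instance.

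\begin{lemma}\label{lem:converse}
For any protocol and instance, there is a policy $\pi$ with $I(\pi)\leq F/T$ and $\E\sum_{h,n}r_h^n=TV(\pi)$.
\end{lemma}
\begin{proof}
Let $Z$ consist of $\Omega$ and everything that happened before round $h$, and let $\mathbf S$ and $\mathbf A$ be the contexts and actions of that round. Given $Z$, the actions are a function of the forward message. Since the contexts are independent of $Z$ and of each other, the expected length of this message is at least
\begin{equation*}
I(\mathbf S;\mathbf A|Z)\geq I(\mathbf S;\mathbf A)\geq\sum_n I(S_h^n;A_h^n).
\end{equation*}
Let $\pi$ be the average over $(h,n)$ of the conditional laws of $A_h^n$ given $S_h^n$. The claim follows because $I(\cdot)$ is convex and $V(\cdot)$ is linear.
\end{proof}

Thus $V_R$ is the best value available with $R$ bits per agent. In particular, if the best arms are unique, any fixed rate below $\Ent(A^*)$ gives linear regret against $\pi^*$. For achievability we use the following result.

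\begin{theorem}[\cite{harsha}, rejection sampling lemma]\label{thm:sim}
Let $Q'$ and $Q$ be distributions on a finite set, with relative entropy $D=D(Q'\|Q)<\infty$ in bits. Given a sequence of independent samples from $Q$, one can select an index whose sample has law exactly $Q'$, and whose expected length under a fixed prefix-free code for the integers is at most $D+2\log(D+1)+C$.
\end{theorem}

When the samples are drawn from the shared randomness, the receiver needs to know only the reference distribution $Q$.

\subsection{The Rate Saved by Mixing Policies}
\label{sub:saving}

Fix a finite set of policies and a distribution $\nu$ of full support on it. Write $\E_\nu$ for the average over $\pi\sim\nu$, and let $\bar\pi=\E_\nu\pi$. Define
\begin{align*}
x_\pi(s,a)&=P(s)\pi(a|s), & \bar x&=\E_\nu x_\pi,\\
q_\pi(a)&=\textstyle\sum_s x_\pi(s,a), & \bar q&=\E_\nu q_\pi .
\end{align*}
All sums below run over the arms with $\bar q>0$ and the pairs with $\bar x>0$. These sets do not depend on $\nu$. Let
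\begin{equation*}
b(s,a)=\frac{\bar x(s,a)}{\bar q(a)},\qquad y_\pi(s,a)=q_\pi(a)\,b(s,a).
\end{equation*}
Here $b(\cdot,a)$ is the law of the context given action $a$ under $\bar\pi$. The distribution $y_\pi$ reweights the arms of $\bar x$ to match the frequencies with which $\pi$ uses them. We will repeatedly use
\begin{equation}\label{eq:basic}
x_\pi(s,a)\leq P(s),\qquad y_\pi\leq b,\qquad \E_\nu y_\pi=\bar x .
\end{equation}

The value of each policy splits as
\begin{equation}\label{eq:split}
V(\pi)=\sum_{s,a}y_\pi\,\mu+\sum_{s,a}(x_\pi-y_\pi)\,\mu .
\end{equation}
While $\bar\pi$ is played, the first term can be estimated from the total reward of each arm, which the controller can count by itself. Only the second term requires matching rewards with contexts. The discrepancy between $x_\pi$ and $y_\pi$ also determines the rate saved by the mixture. To see this, let $\phi(x,y)=x\ln(x/y)-x+y$, with $\phi(0,y)=y$, and set
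\begin{equation*}
\kappa(s,a)=\E_\nu\,\phi\big(x_\pi(s,a),y_\pi(s,a)\big),\qquad \Delta=\sum_{s,a}\kappa(s,a).
\end{equation*}
These are finite, because $y_\pi(s,a)=0$ implies $x_\pi(s,a)=0$.

\begin{lemma}\label{lem:saving}
$I(\bar\pi)=\E_\nu I(\pi)-\Delta/\ln 2$.
\end{lemma}
\begin{proof}
Both $x_\pi$ and $y_\pi$ sum to one, so
\begin{equation*}
\sum_{s,a}\phi(x_\pi,y_\pi)=\sum_{s,a}x_\pi\ln\frac{x_\pi}{Pq_\pi}-\sum_{s,a}x_\pi\ln\frac{\bar x}{P\bar q}.
\end{equation*}
Averaging over $\nu$ gives the identity.
\end{proof}

This is the chain rule for mutual information: if $\pi\sim\nu$ is drawn independently of $S$ and used to generate $A$, the saving is $I(S;\pi|A)$. When $\nu$ is the posterior of the optimal policy, $\bar\pi$ is the TS policy.

We spend the saving on a flag $J\in\{0,1\}$, sent with the action, which asks the controller to return that agent's reward. Define
\begin{align*}
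w(s,a)&=P(s)+b(s,a), & v&=\E_\nu(x_\pi-y_\pi)^2,\\
g(s,a)&=v(s,a)/w(s,a), & G(a)&=\textstyle\sum_s g(s,a),
\end{align*}
and
\begin{equation}\label{eq:rho}
\rho(s,a)=\tfrac18\min\{g(s,a),\,G(a)\,w(s,a)\}.
\end{equation}
Let $(S,A)\sim\bar x$ and $\Prob(J=1|s,a)=\rho(s,a)/\bar x(s,a)$.

\begin{lemma}[Cost of the Requests]\label{lem:query}
We have $\rho\leq\bar x/8$, so $J$ is well defined. Moreover,
\begin{align}
I(S;A,J)+\Prob(J=1)&\leq\E_\nu I(\pi),\label{eq:cost}\\
\sum_{(s,a):\,v>0}\frac{v(s,a)}{\rho(s,a)}&\leq 24K.\label{eq:var}
\end{align}
\end{lemma}

By \eqref{eq:cost}, the actions, the flags and one returned bit per flag fit together in the average rate of the policies. By \eqref{eq:var}, the requested rewards estimate the second term of \eqref{eq:split} with average variance $\mathcal{O}(K)$, the usual bound when all rewards are seen.

\begin{proof}
By \eqref{eq:basic}, $v\leq\E_\nu(x_\pi^2+y_\pi^2)\leq w\bar x$. Hence $g\leq\bar x$, which gives $\rho\leq\bar x/8$ and $G\leq\bar q$. Where $v>0$,
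\begin{equation*}
v/\rho=8\max\{w,\,g/G\}\leq8(w+g/G).
\end{equation*}
For each arm, $w$ sums over $s$ to at most $2$, and $g/G$ to at most $1$. This proves \eqref{eq:var}.

For $y>0$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\phi(x,y)=(x-y)^2\int_0^1\frac{1-z}{(1-z)y+zx}\,dz .
\end{equation}
For $x=x_\pi(s,a)$ and $y=y_\pi(s,a)$, the denominator is at most $b+zP$. Both $1-z$ and $1/(b+zP)$ decrease in $z$. By Chebyshev's integral inequality, the integral is therefore at least
\begin{equation*}
\frac12\int_0^1\frac{dz}{b+zP}=\frac{\ln(w/b)}{2P}\geq\frac{\max\{1,\ln(w/b)\}}{2w},
\end{equation*}
where we used $b+zP\leq w$ and $P\leq w$. Averaging over $\nu$ and summing over the pairs, we obtain
\begin{equation}\label{eq:key}
\sum_{s,a}g\,\max\{1,\ln(w/b)\}\leq2\Delta .
\end{equation}
In particular, $\Prob(J=1)=\sum\rho\leq\Delta/4$.

It remains to bound $I(S;J|A)$. On arms with $G(a)=0$ the flag is constant, so they contribute nothing. For the other arms, put $\gamma=\rho/\bar x$ and $\beta(a)=G(a)/(8\bar q(a))\leq1/8$. Definition \eqref{eq:rho} gives $\gamma/\beta\leq w/b$. The relative entropy in nats between Bernoulli laws with means $\gamma$ and $\beta$ is thus at most
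\begin{equation*}
\gamma\ln\frac{\gamma}{\beta}+\ln\frac1{1-\beta}\leq\gamma\ln\frac wb+2\beta .
\end{equation*}
The average of this relative entropy under $\bar x$ is an upper bound on $I(S;J|A)$ in nats, since $\beta$ depends only on the arm. By \eqref{eq:key},
\begin{align*}
I(S;J|A)\ln2&\leq\sum_{s,a}\rho\ln\frac wb+\frac14\sum_aG(a)\\
&\leq\Delta/4+\Delta/2 .
\end{align*}
Therefore $I(S;J|A)+\Prob(J=1)\leq\Delta/\ln2$. Adding $I(S;A)=I(\bar\pi)$ and applying Lemma~\ref{lem:saving} proves \eqref{eq:cost}.
\end{proof}

\subsection{Exploration and Estimation}

Inequality \eqref{eq:var} holds on average over $\nu$, whereas elimination needs a bound for each policy. In \cite{dudik} this step uses a minimax theorem. To avoid any convexity requirement, we use the fixed-point map of Nash \cite{nash}.

\begin{lemma}\label{lem:design}
On a finite set of policies, let $\Phi(\nu,\pi)\geq0$ be continuous in $\nu$ over the distributions of full support. Suppose that $\E_\nu\Phi(\nu,\pi)\leq\Gamma$ for all such $\nu$. Then some $\nu$ of full support satisfies $\max_\pi\Phi(\nu,\pi)\leq2\Gamma$.
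\end{lemma}
\begin{proof}
For any distribution $\lambda$ on the set, let $\nu_\lambda$ be the equal mixture of $\lambda$ and the uniform distribution. Let $\xi_\pi=(\Phi(\nu_\lambda,\pi)-2\Gamma)_+$. By Brouwer's theorem, the continuous map $\lambda\mapsto(\lambda+\xi)/(1+\sum_\pi\xi_\pi)$ has a fixed point, at which $\lambda(\pi)\sum_{\pi'}\xi_{\pi'}=\xi_\pi$. If $\xi\neq0$ there, then $\lambda$ is supported on policies with $\Phi>2\Gamma$, so $\E_\lambda\Phi(\nu_\lambda,\pi)>2\Gamma$. This is impossible because $\lambda\leq2\nu_\lambda$. Hence $\xi=0$.
\end{proof}

We apply the lemma to
\begin{equation}\label{eq:phi}
\Phi(\nu,\pi)=\sum_a\frac{q_\pi(a)^2}{\bar q(a)}+\sum_{(s,a):\,v>0}\frac{(x_\pi-y_\pi)^2}{\rho}.
\end{equation}
Note that $v(s,a)=0$ if and only if $x_\pi(s,a)/q_\pi(a)$ is the same for all policies with $q_\pi(a)>0$. So the set $\{v>0\}$ does not depend on $\nu$, and $\Phi$ is continuous. By $q_\pi^2\leq q_\pi$ and \eqref{eq:var}, its average is at most $25K$. Every nonempty finite set of policies therefore admits a $\nu$ with
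\begin{equation}\label{eq:design}
\max_\pi\Phi(\nu,\pi)\leq50K .
\end{equation}

We also need a standard bound for clipped means (cf.\ \cite{heavy}).

\begin{lemma}\label{lem:clip}
Let $Z_1,\dots,Z_n$ be independent copies of $Z$, with $\E Z^2\leq\sigma^2$, and let $u>0$. Let $\hat Z$ be their mean after each is clipped to $[-\tau,\tau]$, where $\tau=\sigma\sqrt{n/u}$. With probability at least $1-2e^{-u}$,
\begin{equation*}
|\hat Z-\E Z|\leq3\sigma\sqrt{u/n}.
\end{equation*}
\end{lemma}
\begin{proof}
Let $\tilde Z$ be the clipped variable. Its bias is at most $\sigma^2/\tau=\sigma\sqrt{u/n}$. Since $e^z\leq1+z+z^2$ on $[-1,1]$, we have $\E e^{\pm(\tilde Z-\E\tilde Z)/\tau}\leq e^{u/n}$. By Markov's inequality, $|\hat Z-\E\tilde Z|$ exceeds $2u\tau/n=2\sigma\sqrt{u/n}$ with probability at most $2e^{-u}$.
\end{proof}

\subsection{Regret with a Shared Link}
\label{sub:main}

\begin{theorem}[Two-Way Rate and Regret]\label{thm:main}
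In the model of Section~\ref{sec:problem}, let $\Pi$ be a finite class with $|\Pi|\geq2$ and $I(\pi)\leq R$ for all $\pi\in\Pi$. For all $N$ and $H$, there is a protocol such that, on every instance,
\begin{equation}\label{eq:regret}
\Reg(\Pi)\leq2N+C\sqrt{KT\log|\Pi|}.
\end{equation}
Apart from at most $CK\log^2(KT)$ bits over the whole horizon, the expected traffic of each round, in both directions together, is at most
\begin{equation}\label{eq:budget}
NR+2\log(NR+1)+c_0 .
\end{equation}
\end{theorem}
\begin{proof}
The controller replaces each reward $r$ by a Bernoulli variable of mean $r$. This preserves $\mu$, so we may take the rewards to be binary.

\textit{Protocol.} Divide the rounds into $M=\lfloor\log H\rfloor+1$ epochs. Epoch $m$ has $2^{m-1}$ rounds and $n_m=2^{m-1}N\leq T$ interactions, except that the last epoch stops at round $H$. Set
\begin{equation*}
\delta_m=\frac{n_m}T,\quad u_m=\ln\frac{4|\Pi|}{\delta_m},\quad \varepsilon_m=6\sqrt{\frac{50Ku_m}{n_m}} .
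\end{equation*}
The decision-maker keeps a set of candidates $\Pi_m$, starting from $\Pi_1=\Pi$. Epoch $m$ has three steps.

\begin{enumerate}
\item The decision-maker chooses $\nu$ on $\Pi_m$ satisfying \eqref{eq:design}. This fixes the law of $(S,A,J)$. Let $p$ be the marginal of $(A,J)$. The first forward message of the epoch begins with the $2K$ integers $\lceil2KNp(a,j)\rceil$, which both parties normalize to a distribution $\tilde p$.

\item In each round, the decision-maker applies Theorem~\ref{thm:sim} with fresh shared samples. The reference is $\tilde p^{\otimes N}$, and the target is the product of the laws of $(A,J)$ given the $N$ observed contexts. The controller decodes the actions and flags, plays the actions, and returns the reward of every agent with $J=1$.

\item If $m<M$, the controller appends to its last message the number of unit rewards of each arm during the epoch. The decision-maker computes the estimates $\hat V$ defined below, and sets
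\begin{equation*}
\Pi_{m+1}=\{\pi\in\Pi_m:\hat V(\pi)\geq\max_{\Pi_m}\hat V-2\varepsilon_m\}.
\end{equation*}
\end{enumerate}

\textit{Traffic.} Steps 1 and 3 take $\mathcal{O}(K\log(KT))$ bits per epoch, and hence $\mathcal{O}(K\log^2(KT))$ bits overall. The integers in Step~1 sum to at most $2K(N+1)$, so $\tilde p\geq pN/(N+1)$. The relative entropy in Step~2, averaged over the contexts, is then
\begin{equation*}
NI(S;A,J)+ND(p\|\tilde p)\leq NI(S;A,J)+\log e .
\end{equation*}
The reply has expected length $N\Prob(J=1)$. Now \eqref{eq:budget} follows from \eqref{eq:cost}, Theorem~\ref{thm:sim} and the concavity of the logarithm.

\textit{Estimation.} Given the earlier epochs, the tuples $(S,A,J,r)$ of epoch $m$ are independent and identically distributed. For $\pi\in\Pi_m$, let
\begin{equation*}
Z'_\pi=r\,\frac{q_\pi(A)}{\bar q(A)},\qquad Z''_\pi=Jr\,\frac{(x_\pi-y_\pi)(S,A)}{\rho(S,A)},
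\end{equation*}
with $Z''_\pi=0$ when $J=0$. Their means are the two terms of \eqref{eq:split}, since $x_\pi=y_\pi$ wherever $\rho=0$. Their second moments are bounded by the two terms of \eqref{eq:phi}, and hence by $50K$.

Let $\hat V(\pi)$ be the sum of their clipped means, with $\sigma^2=50K$ and $u=u_m$. The decision-maker computes the first from the counts of Step~3, and the second from the rewards returned in Step~2. Call an epoch $m<M$ \textit{good} if $|\hat V-V|\leq\varepsilon_m$ on $\Pi_m$. By Lemma~\ref{lem:clip} and a union bound, this fails with probability at most $\delta_m$.

\textit{Regret.} Let $\eta_1=1$ and $\eta_m=4\varepsilon_{m-1}$ for $m\geq2$. If all epochs before $m$ are good, then $\Pi_m$ contains a best policy of $\Pi$, and all its members have value within $\eta_m$ of the best. The candidate sets are nonempty and nested, and the agents always play a mixture of candidates. So, even if $m$ is the first epoch that is not good, each later interaction loses at most $\eta_m$ in expectation. Therefore
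\begin{equation*}
\Reg(\Pi)\leq\sum_{m\leq M}(n_m+\delta_mT)\,\eta_m=2N+16\sum_{m<M}n_m\varepsilon_m .
\end{equation*}
Since $\ln z\leq\sqrt z$, we have
\begin{equation*}
\sqrt{n_mu_m}\leq\sqrt{n_m\ln(4|\Pi|)}+(n_mT)^{1/4}.
\end{equation*}
Both terms grow geometrically in $m$, and $n_m\leq T$. Summing them gives \eqref{eq:regret}.
\end{proof}

For fixed $K$, the total rate $(F+U)/T$ is at most $R+o(1)$ as $N\to\infty$, uniformly in the horizon, the class and the instance. An arbitrary class can be handled by discarding its policies of rate above $R$, which requires only $P$. If the class contains $\pi^*$ and $R\geq\Ent(A^*)$, then $\pi^*$ is kept, and \eqref{eq:regret} bounds the regret against the unconstrained optimum. Together with Lemma~\ref{lem:converse}, this shows that, when the best arms are unique, $\Ent(A^*)$ is also the threshold for the total traffic.

The regret bound leaves little room for improvement. The term of order $N$ cannot be avoided in general, as the first round is played without data. Moreover, for large $T$ there are classes on which even a centralized learner has regret $\Omega(\sqrt{KT\log|\Pi|/\log K})$ \cite[Thm.~5.1]{agarwal}. Hence \eqref{eq:regret} is optimal within a factor $\mathcal{O}(\sqrt{\log K})$ in the worst case over classes and rates.

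The overhead can also be charged to the regret.

\begin{corollary}\label{cor:exact}
Under the assumptions of Theorem~\ref{thm:main}, with $R>0$, there is a protocol with $F+U\leq RT$ on every instance, whose regret exceeds the bound in \eqref{eq:regret} by at most
\begin{equation*}
N+\frac CR\left(H\log(NR+2)+K\log^2(KT)\right).
\end{equation*}
\end{corollary}
\begin{proof}
Let $RT+B$ be the bound on the total traffic in Theorem~\ref{thm:main}. In the last $\min\{H,\lceil B/(NR)\rceil\}$ rounds, send nothing and play any arm. The traffic is then at most $RT$, and at most $N+B/R$ interactions are affected.
\end{proof}

\subsection{Regret with Almost No Backward Traffic}

We now return to the unstructured setting of \cite{pase_isit}. When a context has a short description, the saving can be spent on disclosing a few contexts to the controller, which can then aggregate the rewards.

\begin{theorem}[Unstructured Contexts]\label{thm:tabular}
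In the model of Section~\ref{sec:problem}, for all $R\geq0$, $N$ and $H$, there is a protocol such that, on every instance,
\begin{multline*}
TV_R-\E\sum_{h,n}r_h^n\\
\leq2N+C\sqrt{|\cS|KT\log(|\cS|K)\log(2N|\cS|)} .
\end{multline*}
Apart from at most $CK\log^2(KT)$ bits overall, its expected forward traffic per round is at most \eqref{eq:budget}. Its total backward traffic is at most $C|\cS|K\log^2T$ bits.
\end{theorem}
\begin{proof}
Choose a finite set $\Pi$ of policies of rate at most $R$ such that every policy of rate at most $R$ has $x_\pi$ within $\ell_1$ distance $1/T$ of that of a member. Then $\max_\Pi V\geq V_R-1/T$. We keep the binary rewards, the epochs and the elimination rule of Theorem~\ref{thm:main}, and change the flags and the estimates.

\textit{Flags.} Let $L=\log((N+1)|\cS|)\geq1$ and $v_1=\E_\nu|x_\pi-y_\pi|$. Replace \eqref{eq:rho} by
\begin{equation*}
\rho=v_1^2/(4L\bar x).
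\end{equation*}
Since $v_1\leq2\bar x$, we have $\rho\leq\bar x$. By \eqref{eq:taylor}, $(x-y)^2\leq2(x+y)\phi(x,y)$. The Cauchy--Schwarz inequality and \eqref{eq:basic} then give $v_1^2\leq4\bar x\kappa$, and so $L\,\Prob(J=1)\leq\Delta$.

\textit{Traffic.} Let $\tilde S=S$ if $J=1$, and let $\tilde S$ be a blank otherwise. The decision-maker conveys the $N$ pairs $(A,\tilde S)$ by Theorem~\ref{thm:sim}, with a product reference in which the two components are independent. The reference for $A$ is $\bar q$, quantized and sent as in Step~1. The reference for $\tilde S$ gives probability $N/(N+1)$ to the blank and $2^{-L}$ to each context. By Lemma~\ref{lem:saving}, the average relative entropy per agent is at most
\begin{equation*}
I(\bar\pi)+L\,\Prob(J=1)+2\log(1+1/N)\leq R+3/N .
\end{equation*}
This gives \eqref{eq:budget}. The controller speaks only at the end of an epoch. It reports the number of unit rewards for each arm, and for each pair $(s,a)$ among the flagged agents. These are $(|\cS|+1)K$ integers of size at most $T$, which gives the backward bound.

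\textit{Estimation.} Let $\theta(a)=\sum_sb(s,a)\mu(s,a)$. The variable $r\mathbf 1\{A=a\}/\bar q(a)$ has mean $\theta(a)$ and second moment at most $1/\bar q(a)$. Where $\rho>0$, the variable $Jr\mathbf 1\{S=s,A=a\}/\rho(s,a)$ has mean $\mu(s,a)$ and second moment at most $1/\rho(s,a)$. The reported counts determine their clipped means $\hat\theta$ and $\hat\mu$, which we form with $u_m=\ln(4|\cS|K/\delta_m)$. Set
\begin{align*}
\hat V(\pi)&=\sum_aq_\pi\hat\theta+\sum_{\rho>0}(x_\pi-y_\pi)\hat\mu,\\
\Phi_1(\nu,\pi)&=\sum_a\frac{q_\pi}{\sqrt{\bar q}}+\sum_{\rho>0}\frac{|x_\pi-y_\pi|}{\sqrt\rho}.
\end{align*}
By Lemma~\ref{lem:clip} and a union bound over arms and pairs, with probability at least $1-\delta_m$ all candidates satisfy
\begin{equation*}
|\hat V(\pi)-V(\pi)|\leq3\,\Phi_1(\nu,\pi)\sqrt{u_m/n_m}.
\end{equation*}
The set $\{\rho>0\}=\{v>0\}$ does not depend on $\nu$, so $\Phi_1$ is continuous. Also,
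\begin{equation*}
\E_\nu\Phi_1\leq\sum_a\sqrt{\bar q}+2\sqrt L\sum_{s,a}\sqrt{\bar x}\leq3\sqrt{L|\cS|K}.
\end{equation*}
Choosing $\nu$ by Lemma~\ref{lem:design}, we can take $\varepsilon_m=18\sqrt{L|\cS|Ku_m/n_m}$, which does not depend on $|\Pi|$. The regret calculation of Theorem~\ref{thm:main} completes the proof.
\end{proof}

For $R\geq\Ent(A^*)$, the benchmark $V_R$ is the unconstrained optimum. Below the threshold, it is the best value permitted by Lemma~\ref{lem:converse}.

\subsection{Limits of a Fixed Division of the Link}

In Theorem~\ref{thm:main}, the share of the link used by each direction depends on the instance. We now show that this is necessary. Let the arms be $\{-1,1\}$, and let the context be uniform on $\{-1,1\}^d$ with $d=64T$. Let $\Pi_d$ consist of the $d$ policies that play one fixed coordinate of the context. Each of them has rate $1$.

\begin{theorem}[Fixed Division]\label{thm:fixed}
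In this setting, for any $N$ and $H$, consider a protocol with $F\leq F_0\leq2T$ and $U\leq U_0$ on every instance.
\begin{enumerate}
\item If $1\leq U_0\leq T/2560$, then on some instance
\begin{equation*}
\Reg(\Pi_d)\geq T/(91\sqrt{U_0}).
\end{equation*}
\item If $F_0+U_0\leq T+T^{2/3}$ and $T$ exceeds an absolute constant, then on some instance
\begin{equation*}
\Reg(\Pi_d)\geq T^{2/3}/(129\log T).
\end{equation*}
\end{enumerate}
In both cases the instance has $\pi^*\in\Pi_d$ and $\Ent(A^*)=1$.
\end{theorem}
\begin{proof}
Number the interactions $t=1,\dots,T$, round by round. Let $X_t^j$ be coordinate $j$ of the context at time $t$, let $X^j=(X_t^j)_{t\leq T}$, and let $X$ collect all the contexts. Each interaction has a label $Y_t\in\{-1,1\}$, and its reward is $\mathbf 1\{A_t=Y_t\}$. Given $X$, the labels are independent. Their mean is $0$ under the instance $\Prob_0$, and $\epsilon X_t^j$ under the instance $\Prob_j$. For Part~1, take $\epsilon=1/\sqrt{32U_0}$.

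\textit{Information in the messages.} Let $\cT$ be the transcript of all messages. Given $\Omega$ and the earlier messages, a forward message depends only on $X$, and a backward message only on $Y$. Hence, given $\Omega$, the pairs $(X,Y)$ that produce a given transcript form a product set. Under $\Prob_0$, $X$ and $Y$ are therefore independent given $(\Omega,\cT)$.

Let $f_j$ and $f$ be the densities of $X^j$ and $Y$ given $(\Omega,\cT)$ under $\Prob_0$, relative to the uniform law on $\{-1,1\}^T$. Write $D(\cdot)$ for relative entropy from the uniform law, in nats. Given $(\Omega,X)$, the concatenated backward messages are a prefix-free description of $\cT$. Thus
\begin{equation*}
I(Y;\cT|\Omega)\leq I(Y;\cT|\Omega,X)\leq\Ent(\cT|\Omega,X)\leq U_0,
\end{equation*}
and so $\E_0D(f)\leq U_0$. In the same way, $I(X;\cT|\Omega)\leq F_0$. Since the $X^j$ are independent, $\sum_j\E_0D(f_j)\leq2T$. Fix an index $j$ with $\E_0D(f_j)\leq1/32$.

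\textit{Contraction.} Define the self-adjoint averaging operator
\begin{equation*}
(\mathsf Bf)(y)=2^{-T}\sum_xf(x)\prod_t(1+\epsilon x_ty_t).
\end{equation*}
It satisfies the strong data processing inequality $D(\mathsf Bf)\leq\epsilon^2D(f)$ \cite{ahlswede_gacs}, whose proof we recall. Let $Z$ have density $f$, and flip its coordinates independently with probability $(1-\epsilon)/2$ to obtain $Z'$, which has density $\mathsf Bf$. A sign with mean $z$ has relative entropy
\begin{equation*}
\psi(z)=\sum_{i\geq1}\frac{z^{2i}}{2i(2i-1)}
\end{equation*}
from a uniform sign. This function is convex and satisfies $\psi(\epsilon z)\leq\epsilon^2\psi(z)$. Since $Z_t$ is independent of $Z'_{<t}$ given $Z_{<t}$, the chain rule and Jensen's inequality give
\begin{align*}
D(\mathsf Bf)&=\sum_t\E\,\psi\big(\epsilon\,\E[Z_t|Z'_{<t}]\big)\\
&\leq\epsilon^2\sum_t\E\,\psi\big(\E[Z_t|Z_{<t}]\big)=\epsilon^2D(f).
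\end{align*}

\textit{The controller's view.} By the conditional independence above, the likelihood ratio of $\Prob_j$ to $\Prob_0$ on $(\Omega,\cT,Y)$ is $(\mathsf Bf_j)(Y)$. Let $\langle\cdot,\cdot\rangle$ be the inner product under the uniform law. The total variation distance between the two laws of $(\Omega,\cT,Y)$ is
\begin{align}
&\E_0\langle f,(1-\mathsf Bf_j)_+\rangle\leq\E_0\langle\mathsf Bf,(1-f_j)_+\rangle\nonumber\\
&\quad\leq\E_0\langle1,(1-f_j)_+\rangle+\E_0\langle1,(\mathsf Bf-1)_+\rangle\nonumber\\
&\quad\leq\sqrt{\E_0D(f_j)/2}+\sqrt{\epsilon^2\,\E_0D(f)/2}\leq\tfrac14 .\label{eq:tv}
\end{align}
The first step uses convexity and self-adjointness, the second uses $0\leq(1-f_j)_+\leq1$, and the third uses the inequalities of Pinsker and Jensen.

\textit{Proof of Part 1.} The sum $W=\sum_tA_tY_t$ is a function of $(\Omega,\cT,Y)$. Each action is chosen before its label is seen. So, under $\Prob_0$, $W$ is a sum of martingale differences with $\E_0W^2=T$, and
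\begin{equation*}
\Prob_0(W>\epsilon T/2)\leq4/(\epsilon^2T).
\end{equation*}
Under $\Prob_j$, let $Q$ count the times with $A_t\neq X_t^j$, so that $\Reg(\Pi_d)=\epsilon\,\E_jQ$. Then $W-\epsilon(T-2Q)$ is a sum of martingale differences with second moment at most $T$. If $W\leq\epsilon T/2$, then either $Q\geq T/8$ or this sum is at most $-\epsilon T/4$. Hence
\begin{equation*}
\Prob_j(W\leq\epsilon T/2)\leq\frac{8\,\Reg(\Pi_d)}{\epsilon T}+\frac{16}{\epsilon^2T}.
\end{equation*}
By \eqref{eq:tv}, the two probabilities sum to at least $3/4$. Since $\epsilon^2T\geq80$, we obtain $\Reg(\Pi_d)\geq\epsilon T/16\geq T/(91\sqrt{U_0})$.

\textit{Proof of Part 2.} If $U_0\leq2T^{2/3}$, Part~1 with $2T^{2/3}$ in place of $U_0$ gives regret at least $T^{2/3}/129$. Otherwise, $F_0\leq T-T^{2/3}$. Consider the instance $\Prob_1$ with $\epsilon=1$. By Lemma~\ref{lem:converse}, some policy of rate at most $1-T^{-1/3}$ differs from the first coordinate with probability $z=\Reg(\Pi_d)/T$. By Fano's inequality, the binary entropy of $z$ is at least $T^{-1/3}$. This entropy is at most $z\log(e/z)$, so $z\geq T^{-1/3}/\log T$ for large $T$.
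\end{proof}

For comparison, let $N=H=\sqrt T$. On the same class, Theorem~\ref{thm:main} uses $T+\mathcal{O}(\sqrt T\log T)$ bits in total, which is within the budget of Part~2 for large $T$, and has regret $\mathcal{O}(\sqrt{T\log T})$. Instances with large gaps need the bits in the forward direction, and instances with small gaps need them in the backward direction.

\section{A Numerical Example}
\label{sec:example}

The quantities of Section~\ref{sub:saving} can be computed exactly in a simple case. Let $K=2$, and let $\nu$ be uniform on two deterministic policies, each of which uses the two arms equally often. Suppose that they disagree on a set of contexts of probability $\alpha\in(0,1/2]$. Each policy has rate $1$. Their mixture tosses a fair coin on the disagreement set, and has rate $1-\alpha$.

On that set, $w=2P(s)$ and $g=P(s)/8$, while $g=0$ elsewhere. Hence $G=\alpha/8$ and $\rho=\alpha P(s)/32$ on the set. A fraction $\alpha^2/16$ of the rewards is requested, and the sum in \eqref{eq:var} equals $16$ for every $\alpha$. For instance, at $\alpha=0.1$ the mixture saves $0.1$ bits per agent, and one reward in $1600$ is returned. As the two candidates approach each other, both the saving and the requests vanish, while the variance bound stays the same.

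\section{Conclusion}
\label{sec:conclusion}

We studied the remote CMAB problem when rewards, like actions, must cross a limited link. A mixture of policies can be conveyed below their average rate, and we proved that the difference always pays for the data needed to compare them. As a result, up to logarithmically many bits per round and a small synchronization cost, the rate needed to act suffices to learn with the usual regret of a centralized learner. For unstructured contexts, the backward traffic can be made polylogarithmic in the horizon. For general classes, the two directions must share the link adaptively. Our protocols rely on a known context distribution and on expected message lengths, and neither the fixed-point step nor the channel simulation is known to be computationally efficient. Removing these restrictions remains open.

\end{document}
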